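# Scale Mixtures of Neural Network Gaussian Processes via Contiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yun, Yang and Lee proved that a wide neural network with a random readout variance converges to a scale mixture of Neural Network Gaussian Processes (NNGPs), and to Student's $t$ process when the variance is inverse gamma. Their theorem allows shared weights, singular covariances and discontinuous activations. Nearly all of its difficulty lies in the master theorem for tensor programs, which they cite. We give a short proof that uses neither the master theorem nor any other infinite-width result. We show that an event whose probability vanishes for independent neurons also has vanishing probability for the neurons of the network. The theorem then follows from the ordinary weak law of large numbers, as does its counterpart for readout-layer training. The growth condition on the activations is relaxed to a fourth-moment condition.

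## 1 Introduction

The correspondence between wide random networks and Gaussian processes began with Neal (1996), who treated one hidden layer. Lee et al. (2018) and Matthews et al. (2018) extended it to deep networks, and Yang (2019) to all architectures expressible as tensor programs. Lee et al. (2022) then placed a prior on the variance of the readout weights. Their main result, Theorem 3.1 of that paper, identifies the limit as a scale mixture of NNGPs.

Given the variance and the hidden layers, the output is exactly Gaussian. The substance of the theorem is therefore the convergence of the Gram matrix of the last hidden layer. This is a law of large numbers for dependent neurons, and Lee et al. take it from Yang's master theorem. Our aim is a simple proof of the whole result, this law included.

We compare the joint law of all $n$ neurons with the law of $n$ independent copies of the limiting neuron. Under both laws, each new preactivation vector is Gaussian given the earlier ones. We evaluate both conditional laws *at a past drawn from the independent model*, where Chebyshev's inequality shows that their parameters differ by order $n^{-1/2}$. In dimension $n$, such a difference gives a likelihood ratio with bounded second moment. Hence unlikely events stay unlikely, and every weak law of large numbers passes from independent neurons to the network.

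This proves, at full strength, both theorems of Lee et al. (2022) on general architectures: convergence at initialization and under readout-layer training. Their third theorem, on training all layers of a multi-layer perceptron, is a separate result based on Lee et al. (2019) and is not treated here.

### 1.1 Related Works

**Proofs of the master theorem.** Yang (2019, Appendix H) proves convergence of empirical averages together with a second inductive statement about a "core set" of variables. The second statement shows that the ranks of Gram matrices stabilize. The first needs moment bounds, a law of large numbers for triangular arrays, and Gaussian smoothing of the test function.

The work closest to ours in outline is Agazzi et al. (2026), which also compares the two conditional Gaussian laws line by line. It couples them after a reduction to non-degenerate programs, and obtains Wasserstein rates for Lipschitz nonlinearities. Reeves (2025) gives a related coupling for first-order methods. The extensions by Mosig García (2026) and Zhu and Li (2027) assume Lipschitz and pseudo-Lipschitz nonlinearities, respectively. Such hypotheses exclude activations allowed by Lee et al., for example step functions.

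**Conditioning and change of measure.** Lemma B.1 is the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), which Yang also uses. Changing measure to independent particles is an established method for noisy mean-field dynamics (Ben Arous and Guionnet, 1995; Moynot and Samuelides, 2002), and Lacker (2018) uses it for interactions that are only measurable. Contiguity is due to Le Cam (1960), and checking it through conditional laws is a classical idea (Jacod and Shiryaev, 2003, Chapter V). Our contribution is the contiguity statement for tensor programs, which to our knowledge is new, and its use in place of the master theorem.

## 2 Preliminaries

We write $[M]=\{1,\dots,M\}$, use $\|\cdot\|$ for the Euclidean or Frobenius norm, and denote the pseudoinverse of $A$ by $A^+$. All functions are Borel. A nonlinearity applied to an array with $n$ rows acts on each row. The notation $U_n=O_P(t_n)$ means $\lim_{C\to\infty}\limsup_n\mathbb P(\|U_n\|>Ct_n)=0$.

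### 2.1 Tensor Programs and Neural Network Gaussian Processes

Fix network inputs $\mathbf x_1,\dots,\mathbf x_M$. A tensor program of width $n$ starts from an array $G_0\in\mathbb R^{n\times d}$ with iid rows of law $\mathcal N(\mu^{\rm in},\Sigma^{\rm in})$, which may be singular. It then appends $T$ columns:
$$
g^k=W^{(\ell_k)}\phi_k(G_{k-1})\in\mathbb R^n,\qquad G_k=[G_{k-1},\,g^k],\qquad k\in[T]. \tag{1}
$$
The $n\times n$ matrices $W^{(1)},W^{(2)},\dots$ have iid $\mathcal N(0,1/n)$ entries and are independent of each other and of $G_0$. The labels $\ell_k$ may repeat, which expresses weight sharing. The outputs are
$$
f_n(\mathbf x_i)=n^{-1/2}\,\mathbf v^\top\psi_i(G_T),\qquad i\in[M], \tag{2}
$$
where $\mathbf v\in\mathbb R^n$ holds the readout weights. The input law, the labels and the real-valued functions $\phi_k,\psi_i$ do not depend on $n$. Appendix A checks that every program considered by Lee et al. (2022) has this form.

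The *limiting neuron* is the Gaussian vector $Z=(Z^0,Z^1,\dots,Z^T)\in\mathbb R^{d+T}$ defined as follows. The block $Z^0$ has law $\mathcal N(\mu^{\rm in},\Sigma^{\rm in})$. The other coordinates are centered, independent of $Z^0$, and satisfy
$$
\mathbb E[Z^jZ^k]=\mathbf 1\{\ell_j=\ell_k\}\,\mathbb E[\phi_j(Z)\phi_k(Z)]. \tag{3}
$$
Here $\phi_k$ reads only $Z^0,\dots,Z^{k-1}$, so (3) is a recursion. It defines a valid covariance because each label contributes a Gram matrix. The NNGP kernel with unit readout variance is
$$
\overline{\mathcal K}_{ij}=\mathbb E[\psi_i(Z)\psi_j(Z)].
$$

**Assumption 2.1.** $\mathbb E[\phi_k(Z)^4]<\infty$ for $k\in[T]$, and $\mathbb E[\psi_i(Z)^2]<\infty$ for $i\in[M]$.

Lee et al. require the nonlinearities to be *controlled*, that is, bounded in absolute value by a function $\exp(C\|z\|^{2-\epsilon}+c)$ with subquadratic exponent. Such functions have all moments under every Gaussian law, so their hypothesis implies ours.

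### 2.2 Student's $t$ Processes

Let $U\in\mathbb R^M$ have density proportional to $(1+\|u\|^2/\nu)^{-(\nu+M)/2}$. We write $\mathrm{MVT}_M(\nu,\mu,\Sigma)$ for the law of $\mu+\Sigma^{1/2}U$. This is the usual multivariate $t$ distribution, with singular $\Sigma$ allowed. A process whose finite-dimensional laws have this form, with a common $\nu$, is called Student's $t$ process. The distribution $\mathrm{InvGamma}(a,b)$ has density proportional to $w^{-a-1}e^{-b/w}$ on $w>0$.

### 2.3 Contiguity

**Definition 2.2.** For each $n$, let $P_n$ and $Q_n$ be probability measures on a common space. We say that $P_n$ is *contiguous* to $Q_n$, written $P_n\triangleleft Q_n$, if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$ for every sequence of events $A_n$.

## 3 Results

Throughout, the program satisfies Assumption 2.1. Let $\mathcal H$ be any distribution on $(0,\infty)$. Independently of $G_0$ and the matrices, draw
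$$
\sigma_v^2\sim\mathcal H,\qquad \mathbf v\mid\sigma_v^2\sim\mathcal N(0,\sigma_v^2I_n).
$$
The next two statements contain Theorems 3.1 and 3.2 of Lee et al. (2022). All proofs are in Appendix B.

**Theorem 3.1 (Convergence).** *As $n\to\infty$, the vector $(f_n(\mathbf x_i))_{i\in[M]}$ converges in distribution to the vector $f_\infty$ given by*
$$
\sigma_v^2\sim\mathcal H,\qquad f_\infty\mid\sigma_v^2\sim\mathcal N(0,\sigma_v^2\overline{\mathcal K}).
$$
*If $\mathcal H=\mathrm{InvGamma}(a,b)$, then $f_\infty\sim\mathrm{MVT}_M(2a,0,\frac ba\overline{\mathcal K})$.*

Now split the inputs into $K$ training points with targets $Y=(y_1,\dots,y_K)^\top$ and $L$ test points. The subscripts tr and te select the corresponding blocks. Keep the hidden layers fixed, and train the readout by
$$
\mathbf v^{(0)}=\mathbf v,\qquad
\frac{d\mathbf v^{(t)}}{dt}=\frac{2}{K\sqrt n}\sum_{i=1}^K\big(y_i-f_n^{(t)}(\mathbf x_i)\big)\psi_i(G_T), \tag{4}
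$$
where $f_n^{(t)}$ is (2) with $\mathbf v^{(t)}$ in place of $\mathbf v$. As in the original statement, the limit formula presupposes that $\overline{\mathcal K}_{\rm tr,tr}$ is invertible.

**Theorem 3.2 (Convergence under Readout-Layer Training).** *Put $B=\overline{\mathcal K}_{\rm te,tr}\overline{\mathcal K}_{\rm tr,tr}^{-1}$ and $S=\overline{\mathcal K}_{\rm te,te}-B\overline{\mathcal K}_{\rm tr,te}$. As $n,t\to\infty$, jointly or in either order, the test outputs converge in distribution to the vector $f_\infty^\infty$ given by*
$$
\sigma_v^2\sim\mathcal H,\qquad f^\infty_\infty\mid\sigma_v^2\sim\mathcal N(BY,\sigma_v^2S).
$$
*If $\mathcal H=\mathrm{InvGamma}(a,b)$, then $f_\infty^\infty\sim\mathrm{MVT}_L(2a,BY,\frac baS)$.*

Both theorems come from one fact about the hidden layers. Let $P_n^k$ be the law of $G_k$. Let $Q_n^k$ be the law of an array whose $n$ rows are independent copies of $(Z^0,\dots,Z^k)$.

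**Proposition 3.3 (Contiguity).** *$P_n^k\triangleleft Q_n^k$ for $k=0,\dots,T$.*

**Remark 3.4 (Source of the Simplification).** The induction for Proposition 3.3 concerns events, so there is no test function to smooth or truncate. Every estimate is made for iid rows, so no moment of the finite-width network has to be bounded. A linear relation that holds almost surely for $Z$ holds exactly for independent copies of $Z$, so singular covariances need no second induction.

The theorems need only convergence in probability of the Gram matrix, but the saving does not depend on this. Appendix C recovers the almost sure master theorem from the same argument.

## 4 Conclusion

The neurons of a tensor program are contiguous to independent copies of their limit. This reduces the scale-mixture theorem to the classical weak law of large numbers, with no continuity or non-degeneracy assumption and no condition on the scale prior.

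## A Details on Tensor Programs

The programs in Appendix A of Lee et al. (2022) have three instructions. *LinComb* forms a fixed linear combination of G-variables. *Nonlin* applies a controlled function to G-variables, coordinate by coordinate. *MatMul* multiplies the result of a Nonlin by a matrix with iid $\mathcal N(0,\sigma_W^2/n)$ entries. The G-variables are the Gaussian input vectors and the results of LinComb and MatMul. The readout vector is used only in the output.

Collect the input vectors other than the readout in $G_0$, and list the MatMul results as $g^1,\dots,g^T$. After substituting the LinComb instructions, every G-variable is a fixed linear combination of these columns. Every Nonlin result is then a controlled function of the columns preceding it. Absorbing $\sigma_W$ into that function gives (1). To obtain (2), let $\psi_i$ be the last activation composed with the linear form that gives the last preactivation at $\mathbf x_i$.

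Lee et al. define the limiting mean $\mu$ and covariance $\Sigma$ of the G-variables by these rules:

- On the inputs, they are $\mu^{\rm in}$ and $\Sigma^{\rm in}$.
- They extend linearly and bilinearly through LinComb.
- A MatMul result has mean zero and is uncorrelated with the inputs and with products by other matrices.
- Two products by the same matrix have covariance $\sigma_W^2$ times the expected product of their nonlinearities.

These are the rules defining $Z$. By induction on the instructions, $\mathcal N(\mu,\Sigma)$ is the law of the corresponding linear combinations of the coordinates of $Z$. Hence our $\overline{\mathcal K}$ is the matrix in their theorem.

## B Proofs

We first prove three elementary lemmas.

**Lemma B.1.** *Let $W$ be an $n\times n$ matrix with iid $\mathcal N(0,1/n)$ entries, independent of a $\sigma$-field $\mathcal F_0$. For $j\ge1$, let $h_j\in\mathbb R^n$ be $\mathcal F_{j-1}$-measurable and put $\mathcal F_j=\sigma(\mathcal F_{j-1},Wh_j)$. Let $\Pi_j$ be the orthogonal projection onto the span of $h_1,\dots,h_j$, with $\Pi_0=0$. Then, for every $\mathcal F_j$-measurable vector $r$,*
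$$
Wr\mid\mathcal F_j\ \sim\ \mathcal N\big(W\Pi_jr,\ n^{-1}\|r-\Pi_jr\|^2I_n\big).
$$

*Proof.* The matrix $W\Pi_j$ is $\mathcal F_j$-measurable. So it suffices to show that, given $\mathcal F_j$, the rows of $W(I-\Pi_j)$ are iid $\mathcal N(0,(I-\Pi_j)/n)$. This holds for $j=0$.

Assume it for $j-1$ and condition on $\mathcal F_{j-1}$, which fixes $h_j$ and $\Pi_j$. The matrices $W(\Pi_j-\Pi_{j-1})$ and $W(I-\Pi_j)$ are orthogonal components of $W(I-\Pi_{j-1})$. They are therefore independent, and the second has the required law. The vector
$$
Wh_j=W\Pi_{j-1}h_j+W(\Pi_j-\Pi_{j-1})h_j
$$
is a function of the first, so conditioning on it leaves the law of the second unchanged. ∎

**Lemma B.2.** *Let $p=\mathcal N(\mu+m,(1+\delta)\tau^2I_n)$ and $q=\mathcal N(\mu,\tau^2I_n)$, where $\tau>0$ and $|\delta|\le\frac12$. For every event $A$,*
$$
p(A)^2\le\exp\big(n\delta^2+2\|m\|^2/\tau^2\big)\,q(A).
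$$

*Proof.* By Cauchy–Schwarz, $p(A)^2\le q(A)\int(dp/dq)^2\,dq$. Completing the square gives
$$
\int\Big(\frac{dp}{dq}\Big)^2dq=(1-\delta^2)^{-n/2}\exp\Big(\frac{\|m\|^2}{(1-\delta)\tau^2}\Big).
$$
Now use $-\log(1-\delta^2)\le2\delta^2$ and $1-\delta\ge\frac12$. ∎

**Lemma B.3.** *Let $P_n\triangleleft Q_n$, and let $p_n,q_n$ be probability kernels. Suppose that $D_n(x)\in[1,\infty]$ is $O_P(1)$ under $Q_n$, and that $p_n(x,A)^2\le D_n(x)\,q_n(x,A)$ for all $A$ whenever $D_n(x)<\infty$. Then*
$$
P_n(dx)\,p_n(x,dy)\ \triangleleft\ Q_n(dx)\,q_n(x,dy).
$$

*Proof.* Let $A_n$ be events whose sections $A_n^x$ satisfy $\int q_n(x,A_n^x)\,Q_n(dx)\to0$. Then $q_n(x,A_n^x)\to0$ in $Q_n$-probability, and by hypothesis so does $p_n(x,A_n^x)$. For each $\varepsilon>0$, contiguity now gives $P_n\{x:p_n(x,A_n^x)>\varepsilon\}\to0$. Since $p_n\le1$, it follows that $\int p_n(x,A_n^x)\,P_n(dx)\to0$. ∎

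### Proof of Proposition 3.3

We have $P_n^0=Q_n^0$. Assume that $P_n^{k-1}\triangleleft Q_n^{k-1}$. We will apply Lemma B.3 to the column $g^k$.

Let $W=W^{(\ell_k)}$, let $J=\{j\in[k-1]:\ell_j=\ell_k\}$ index its earlier uses, and put $\Phi=(\phi_j)_{j\in J}$. Terms indexed by an empty $J$ are zero. By orthogonal projection in $L^2$, there is a deterministic vector $c$ such that
$$
\rho:=\phi_k-c^\top\Phi\qquad\text{satisfies}\qquad\mathbb E[\rho(Z)\Phi(Z)]=0.
$$
Put $\tau^2=\mathbb E[\rho(Z)^2]$. For any array $G\in\mathbb R^{n\times(d+k-1)}$, let $G^J$ consist of its columns $g^j$ with $j\in J$, and define
$$
H=\Phi(G),\qquad r=\rho(G),\qquad \beta=(H^\top H)^+H^\top r,
$$
$$
m=G^J\beta,\qquad s^2=\frac{\|r\|^2-\|H\beta\|^2}{n}.
$$
Thus $H\beta$ is the orthogonal projection of $r$ onto the column space of $H$.

*Step 1: the new column in the network.* For $G=G_{k-1}$, we have $WH=G^J$ and $g^k=G^Jc+Wr$. Apply Lemma B.1 to the columns of $H$ in order, with $\mathcal F_0$ generated by $G_0$ and all matrices other than $W$. Its measurability conditions hold because everything computed before a given use of $W$ is determined by $\mathcal F_0$ and the earlier products by $W$. In particular, $G$ is measurable for the last $\sigma$-field. The conditional law given by the lemma depends only on $G$, so the law of $g^k$ given $G$ is
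$$
p_n(G,\cdot)=\mathcal N(G^Jc+m,\ s^2I_n).
$$

*Step 2: the new column for independent neurons.* By (3), the centered variable $Z^k-\sum_{j\in J}c_jZ^j$ has variance $\tau^2$. Its covariance with $Z^j$ for $j\in J$ is $\mathbb E[\rho(Z)\phi_j(Z)]=0$. It is uncorrelated with the other earlier coordinates by definition. Since $Z$ is Gaussian, it is independent of $(Z^0,\dots,Z^{k-1})$. So under $Q_n^k$, the law of the last column given the others is
$$
q_n(G,\cdot)=\mathcal N(G^Jc,\ \tau^2I_n).
$$

*Step 3: comparison.* Both formulas define kernels at every array $G$. From now on, let $G\sim Q_n^{k-1}$, so that its rows are iid.

If $\tau=0$, then $r=0$ almost surely, and on that event the kernels coincide. Take $D_n=1$ there and $D_n=\infty$ elsewhere.

Suppose that $\tau>0$. Each of $H^\top r$ and $\|r\|^2-n\tau^2$ is a sum of $n$ iid centered terms, which have finite variance by Assumption 2.1. Chebyshev's inequality gives
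$$
H^\top r=O_P(\sqrt n),\qquad\|r\|^2=n\tau^2+O_P(\sqrt n).
$$
By the weak law of large numbers, $\|G^J\|$ and $\|H\|$ are $O_P(\sqrt n)$, and $H^\top H/n\to\Gamma:=\mathbb E[\Phi(Z)\Phi(Z)^\top]$ in probability.

If $\Gamma u=0$, then $u^\top\Phi(Z)=0$ almost surely, and hence $Hu=0$ almost surely. So $H^\top H/n$ vanishes on $\ker\Gamma$, while on the orthogonal complement it has an invertible limit. Thus $(H^\top H)^+=O_P(1/n)$. Combining these bounds gives
$$
\beta=O_P(n^{-1/2}),\qquad \|m\|+\|H\beta\|=O_P(1),\qquad\delta:=s^2/\tau^2-1=O_P(n^{-1/2}).
$$
Take $D_n=\exp(n\delta^2+2\|m\|^2/\tau^2)$ when $|\delta|\le\frac12$, and $D_n=\infty$ otherwise. Then $D_n=O_P(1)$, and Lemma B.2 gives the required inequality between the kernels.

In both cases, Lemma B.3 yields $P_n^k\triangleleft Q_n^k$. ∎

### Proof of Theorem 3.1

Let $F=n^{-1/2}[\psi_1(G_T),\dots,\psi_M(G_T)]$ and $\mathcal K^{(n)}=F^\top F$. Under $Q_n^T$, the matrix $\mathcal K^{(n)}$ is an average of $n$ iid integrable matrices with mean $\overline{\mathcal K}$. Hence the event $\{\|\mathcal K^{(n)}-\overline{\mathcal K}\|>\varepsilon\}$ has vanishing probability under $Q_n^T$. By Proposition 3.3, the same holds in the network, so
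$$
\mathcal K^{(n)}\to\overline{\mathcal K}\quad\text{in probability}. \tag{5}
$$

Given $(G_T,\sigma_v^2)$, the output $F^\top\mathbf v$ has law $\mathcal N(0,\sigma_v^2\mathcal K^{(n)})$. It is therefore distributed as $(\mathcal K^{(n)})^{1/2}\sigma_v\eta$, with an independent $\eta\sim\mathcal N(0,I_M)$. By (5), continuity of the matrix square root and Slutsky's theorem, this converges in distribution to $\overline{\mathcal K}^{1/2}\sigma_v\eta$, which is the stated mixture.

If $\mathcal H=\mathrm{InvGamma}(a,b)$, the density of $\sigma_v\eta$ at $u$ is proportional to
$$
\int_0^\infty w^{-M/2-a-1}e^{-(b+\|u\|^2/2)/w}\,dw\ \propto\ \Big(1+\frac{\|u\|^2}{2b}\Big)^{-(2a+M)/2}. \tag{6}
$$
Thus $\sigma_v\eta\sim\mathrm{MVT}_M(2a,0,\frac baI_M)$, and multiplying by $\overline{\mathcal K}^{1/2}$ finishes the proof. ∎

### Proof of Theorem 3.2

As in Lee et al. (2019, 2022), we solve the flow explicitly. Equation (4) is a linear least-squares gradient flow, so it converges as $t\to\infty$ for every $n$. By (5), the matrix $C_n=\mathcal K^{(n)}_{\rm tr,tr}$ is invertible with probability tending to one. On that event, differentiation verifies that
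$$
\mathbf v^{(t)}=\mathbf v+F_{\rm tr}C_n^{-1}\big(I-e^{-2tC_n/K}\big)(Y-f_{n,\rm tr}).
$$
Consequently,
$$
f^{(t)}_{n,\rm te}=f_{n,\rm te}+\mathcal K^{(n)}_{\rm te,tr}C_n^{-1}\big(I-e^{-2tC_n/K}\big)(Y-f_{n,\rm tr}).
$$
By (5), the matrix multiplying $Y-f_{n,\rm tr}$ tends to $B$ in probability as $n,t\to\infty$, jointly or in either order. Theorem 3.1 and Slutsky's theorem give the limit $BY+f_{\infty,\rm te}-Bf_{\infty,\rm tr}$. Given $\sigma_v^2$, this vector is Gaussian with mean $BY$ and covariance $\sigma_v^2S$. The inverse-gamma case follows from (6) in dimension $L$. ∎

## C Almost Sure Convergence

This appendix is not used above. Suppose that $\phi_1(Z),\dots,\phi_T(Z)$ and $h(Z)$ have all moments, as they do for controlled functions. We show that
$$
\frac1n\sum_{\alpha=1}^nh(G_T)_\alpha\to\mathbb E[h(Z)]\quad\text{almost surely},
$$
which is the master theorem (Yang, 2019, Theorem 5.4).

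Call a sequence *negligible* if it is $O(n^{-\gamma})$ for every $\gamma$. Write $U_n=\widetilde O(t_n)$ if $\mathbb P(\|U_n\|>\omega_nt_n)$ is negligible for every sequence $\omega_n\to\infty$. Such bounds can be added and multiplied.

A sum of $n$ iid centered variables with all moments is $\widetilde O(\sqrt{n\log n})$. Indeed, truncating the terms at $n^{1/4}$ changes the sum with negligible probability and changes its mean negligibly, and Bernstein's inequality bounds the truncated sum. Using this in Step 3 in place of Chebyshev's inequality and the weak law gives $n\delta^2+\|m\|^2=\widetilde O(\log n)$ when $\tau>0$. Hence $\log D_n=\widetilde O(\log n)$ in both cases.

We claim that $P_n^k(A_n)$ is negligible whenever $Q_n^k(A_n)$ is. This is clear for $k=0$. For the inductive step, choose $\omega_n\to\infty$ with $Q_n^k(A_n)\le n^{-4\omega_n}$. By Markov's inequality and the bound on $D_n$, the set
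$$
E_n=\{G:q_n(G,A_n^G)>n^{-3\omega_n}\}\cup\{G:D_n(G)>n^{\omega_n}\}
$$
has negligible probability under $Q_n^{k-1}$, and so under $P_n^{k-1}$ by induction. Outside $E_n$ we have $p_n(G,A_n^G)\le n^{-\omega_n}$. Therefore $P_n^k(A_n)\le P_n^{k-1}(E_n)+n^{-\omega_n}$ is negligible.

Finally, apply the claim to the event that the average of $h$ differs from $\mathbb E[h(Z)]$ by more than $\varepsilon$. Its probability is negligible under $Q_n^T$, hence summable under $P_n^T$, and the Borel–Cantelli lemma completes the proof. ∎
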